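# How Often Must Prices Change in a Sequence of Path Constructions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction, preflow-push, and link reversal methods reach a sink by following node prices downhill, and they raise the prices as arcs disappear. We ask how many price changes an online method needs to keep downhill paths available while the arcs of a directed graph with $N$ nodes and $A\ge N$ arcs are deleted. If prices may only rise, the worst case is $\Omega(N^2/\log N)$, even for sparse graphs and randomized methods, so the classical bound $N^2$ is nearly optimal. If prices may also fall, the deterministic worst case is $N\sqrt A$ within a logarithmic factor, and a randomized method makes $O(N\log^4N)$ expected changes on every deletion sequence fixed in advance. These upper bounds count price changes, not running time. If arcs are also reversed, as in a flow augmentation, and the saturated arc is chosen by an adversary who is not bound by fixed capacities, every method needs $\Omega(N^2/\log N)$ changes.

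**Key Words.** Network optimization, auction algorithms, path construction, link reversal, online algorithms, recourse.

## 1. Introduction

We consider a directed graph with nodes $1,\ldots,N$, of which node $N$ is the sink. There are no loops or parallel arcs, and there are at most $A$ arcs, where $N\le A\le N^2$. All paths are directed. A node is *live* if it has a path to the sink. A vector of prices $p(i)\in\mathbb R\cup\{\infty\}$ is *guiding* if it is finite exactly on the live nodes, and

$$\text{every live node } i\ne N \text{ has an arc } (i,j) \text{ with } p(j)<p(i). \tag{1}$$

With such prices, any downhill walk from a live node can be continued until it reaches the sink.

A *deletion sequence* is a sequence of graphs $G_0,G_1,\ldots$, each obtained from the previous one by deleting an arc. A *mechanism* produces a guiding vector $p_t$ for $G_t$, knowing only $G_0,\ldots,G_t$. Its *cost* is the number of pairs $(i,t)$ with $p_t(i)\ne p_{t-1}(i)$. It is *ascending* if no price ever falls, and *two-way* if there is no such restriction. For randomized mechanisms, the sequence is fixed before the random choices are made.

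This setting comes from the auction algorithm of Bertsekas for the max-flow problem (Ref. 1). That algorithm carries its prices from one path construction to the next, on the premise that a small change of the graph calls for little adjustment of the prices. It does not insist on shortest paths, and its experimental advantage is attributed in part to the small number of price changes per node. On a deletion sequence, it gives an ascending mechanism with at most $N$ changes per node (see the appendix). However, exact distances to the sink, as maintained by Even and Shiloach (Ref. 2), have the same guarantee. The labels of preflow-push methods (Ref. 3) also rise $O(N)$ times each.

It is natural to ask how far this bound can be reduced once prices are required only to guide. If the deletions were known in advance, one change per node would suffice. We could give lower prices to the nodes that stay live longer, and break ties by distance to the sink in the last graph in which the nodes are live. For online mechanisms, we obtain the following worst-case costs, where

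$$L=\log N/\log(2A/N). \tag{2}$$

| Mechanism | Lower bound | Upper bound |
|---|---|---|
| Ascending, deterministic or randomized | $\Omega(N^2/L)$ | $N^2$ (Refs. 1, 2) |
| Two-way, deterministic | $\Omega(N\sqrt A)$ | $O(N\sqrt A\log N)$ |
| Two-way, randomized | $\Omega(N\log N)$ if $A=N^2$ | $O(N\log^4N)$ |

All constants are absolute, and all lower bounds are for sufficiently large $N$. Note that $L=O(\log N)$, and that $L=O(1)$ if $A\ge N^{1+\epsilon}$ for a fixed $\epsilon>0$. On sparse graphs, the three kinds of mechanism therefore need $N$, $\sqrt N$, and $1$ changes per node, up to logarithmic factors.

The closest earlier lower bound concerns the link reversal algorithms introduced by Gafni and Bertsekas (Ref. 4). Busch and Tirthapura (Ref. 5) showed that every deterministic algorithm of this type needs $\Omega(N^2)$ height increases from some initial heights. Their bound depends on the updates being local, since a central controller can repair any one state with $N$ increases. Our bound allows central control, randomization, and a free choice of initial prices.

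As for upper bounds, the set of live nodes can be maintained under deletions in near-linear expected time (Refs. 6, 7). These data structures do not keep an explicit guiding vector. The number of arc changes needed to maintain arborescences under insertions is studied in Refs. 8, 9. That is a different measure, since one arc change can force $\Omega(N)$ price changes. We know of no earlier mechanism with cost $o(N^2)$ on general graphs, or even on general sparse graphs.

Section 2 treats ascending prices. Sections 3 and 4 treat deterministic and randomized two-way prices. Section 5 shows that the savings disappear under adversarial augmentations. The appendix relates our definitions to the algorithm of Ref. 1.

## 2. Ascending Prices

The lower bound rests on a simple idea. If deletions make a node $z$ the only way to the sink, then every live node that must pass through $z$ has to be priced above it. A two-way mechanism can lower $z$, but an ascending one must raise all the others. We need a graph in which this can be repeated many times, using up few nodes each time.

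For every square $n$, the Margulis–Gabber–Galil construction gives an undirected 8-regular multigraph on $\{1,\ldots,n\}$ whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Ref. 10, Section 8). Let $H$ be its $k$th power, where $k\ge23$. Put

$$d=8^k,\qquad \gamma=(5\sqrt2/8)^k\le 1/16,\qquad \ell=2\lceil \ln n/\ln(1/\gamma)\rceil+2.$$

Let $e(X,Y)$ be the sum of the entries of the adjacency matrix of $H$ over $X\times Y$. The expander mixing lemma (Ref. 10, Section 2) states that

$$\bigl|\,e(X,Y)/d-|X||Y|/n\,\bigr|\le\gamma\sqrt{|X||Y|}. \tag{3}$$

The next lemma is a standard fault tolerance property of expanders; compare Ref. 11.

**Lemma 2.1.** Let $n\ge100$. For every set $U$ of at most $n/100$ nodes of $H$, there is a set $W(U)$ of at least $0.98n$ nodes, disjoint from $U$, any two of which are joined within $W(U)$ by a path with at most $\ell$ nodes.

**Proof.** Starting from $U$, repeatedly add a node that has more than $d/2$ edges to the current set. Suppose that $m=\lfloor n/100\rfloor$ nodes are added, forming a set $X$. Then Eq. (3) gives

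$$m/2<e(X,X\cup U)/d\le 2m^2/n+\gamma\sqrt2\,m<m/2,$$

a contradiction. Thus the process stops earlier. Let $W(U)$ be the set of remaining nodes. Each of them has at least $d/2$ edges to $W(U)$.

Let $X\subseteq Y$ be concentric balls of consecutive radii in the subgraph induced by $W(U)$. Then $e(X,Y)\ge d|X|/2$. If $|Y|\le n/4$, Eq. (3) gives

$$|Y|\ge |X|/(16\gamma^2)\ge|X|/\gamma .$$

Hence every ball of radius $\ell/2-1$ has more than $n/4$ nodes. By Eq. (3), any two such balls are joined by an edge. □

Let $\Gamma$ be the directed graph with nodes $(i,b)$, where $i\in\{1,\ldots,n\}$ is the *index* and $b\in\{0,1\}$ is the *bank*. Within each bank, two distinct nodes are joined in both directions if their indices are adjacent in $H$. In addition, $(i,0)$ and $(i,1)$ are joined in both directions. These two arcs form *rung* $i$.

We take $n$ to be the largest square with $3n8^{23}\le N$, and $k$ to be the largest integer with $3n8^k\le A$. Then $k\ge 23$ and $k=\Omega(\log(2A/N))$, so

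$$n=\Theta(N),\qquad \ell=O(L). \tag{4}$$

Even with two more nodes and four more arcs, $\Gamma$ has at most $N$ nodes and $A$ arcs. Here and in later examples, unused nodes are left isolated.

**Proposition 2.1.** Every ascending mechanism, deterministic or randomized, has expected cost $\Omega(N^2/L)$ on some deletion sequence.

**Proof.** It suffices to prove the bound for a random sequence that does not depend on the mechanism. We grow a simple path $Q$, called the *trunk*, from a node $z$ to the sink. Let $U_b$ be the set of indices of the trunk nodes in bank $b$, other than $z$. We maintain two conditions:

(a) The deleted arcs are those that enter a trunk node other than $z$ and do not belong to $Q$.

(b) If $z$ is in bank $b$, its index is in $W(U_b)$.

Initially, $z$ is any node with index in $W(\emptyset)$, the graph is $\Gamma$ with the arc $(z,N)$ added, and $Q=(z,N)$.

A round starts with $z$ in some bank $b$. Choose $i$ uniformly from

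$$I=W(U_0)\cap W(U_1),$$

and let $z'=(i,1-b)$. The new trunk starts at $z'$, crosses to $(i,b)$, follows a path of Lemma 2.1 within $W(U_b)$ to $z$, and continues along $Q$. It is simple, and its arcs are present by (a). We delete, one at a time, the arcs needed to restore (a).

The set $U_b$ gains at most $\ell$ indices. The set $U_{1-b}$ is unchanged, so (b) holds for $z'$. Thus we can perform $\lfloor n/(100\ell)\rfloor$ rounds.

Consider a node $v=(j,1-b)$ with $j\in I$ and $j\ne i$. After the round, $v$ is live, since it reaches $z'$ within $W(U_{1-b})$. By (a), all its paths to the sink pass through $z'$. By Eq. (1), its price now exceeds that of $z'$, which has not fallen. Therefore $v$ has changed price if $p(v)\le p(z')$ held at the start of the round.

Given the prices at the start of the round, $i$ is uniform in $I$. So the expected number of such nodes $v$ is at least $(|I|-1)/2\ge(0.96n-1)/2$. Summing over the rounds and using Eq. (4) completes the proof. □

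## 3. Deterministic Two-Way Prices

A *chain* is a path in which every node except the last has only one outgoing arc. Its first node is the *top*, and its last node is the *bottom*. On a live chain, guiding prices decrease from top to bottom. If the chain has $M$ nodes, its *middle* is the $\lceil M/2\rceil$th node from the bottom.

**Lemma 3.1.** Let $X$ and $Y$ be disjoint live chains of $M$ nodes. Suppose that the middle of $X$ is priced no higher than the middle of $Y$, and that at a later time all of $X$ is priced above all of $Y$. Then at least $M/2$ of their nodes have changed price in between.

**Proof.** Otherwise, some node of $X$ at or below its middle and some node of $Y$ at or above its middle have both kept their prices. These two nodes are in the wrong order at the later time. □

**Proposition 3.1.** Every deterministic mechanism has cost $\Omega(N\sqrt A)$ on some deletion sequence.

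**Proof.** Take $k=\lfloor\sqrt A/2\rfloor$ chains of $M=\lfloor N/(2k)\rfloor$ nodes. Join the bottom of each to the sink and to the tops of all the others. There are at most $N/2+A/4\le A$ arcs.

We proceed in stages. A stage starts with a family $\mathcal F$ of chains and a live node $z$ outside them. The arcs leaving each chain of $\mathcal F$ go exactly to $z$ and to the tops of the other chains of $\mathcal F$. Initially, $\mathcal F$ contains all the chains and $z=N$.

While at least two chains of $\mathcal F$ have an arc to $z$, let $X$ be a chain of $\mathcal F$ whose middle has the lowest price. Its bottom is not priced above the top of another chain of $\mathcal F$, so by Eq. (1) it still has its arc to $z$. Delete this arc. The chains remain live, and $X$ must now be priced entirely above another chain of $\mathcal F$. By Lemma 3.1, this costs at least $M/2$.

After $|\mathcal F|-1$ deletions, only one chain has an arc to $z$. Remove it from $\mathcal F$, and start the next stage with its top as $z$. The total cost is at least $Mk(k-1)/4=\Omega(N\sqrt A)$. Since the mechanism is deterministic, the sequence can be computed in advance. □

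**Tokens.** In both of our upper bounds, a node may lie on several paths that call for different prices. We let it take the lowest. A *token* is a pair consisting of a node and a *key* from a totally ordered set. Keys will be tuples, ordered lexicographically. A finite set of tokens is *valid* if:

(a) The nodes that hold tokens are exactly the live nodes.

(b) For every token at a node $i\ne N$, there is a token with a smaller key at $i$ or at the end of an arc leaving $i$.

**Lemma 3.2.** An online sequence of valid token sets yields a mechanism whose cost is at most the number of tokens created or removed after time $0$.

**Proof.** Order the live nodes by their smallest keys, breaking ties by node number. Condition (b), applied to the smallest token of each node, shows that any real prices realizing this order satisfy Eq. (1). Nodes whose tokens are unchanged keep their relative order, so they can keep their prices. The other live nodes are given prices that fit the new order. □

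**Structure of the Mechanism.** Let

$$\rho=\lceil N\log_2N/\sqrt A\,\rceil\ge\log_2N.$$

We maintain a growing set $S$ of nodes, which contains the sink. The strongly connected components of the graph with $S$ removed are called *clusters*. We keep their diameters at most $2\rho$ by the separator technique of Chechik et al. (Ref. 6).

Following the $S$-distances of Bernstein, Probst, and Wulff-Nilsen (Ref. 7), we define the *level* $\lambda(i)$ as the least number of nodes of $S$ on a path from $i$ to the sink. It is $\infty$ if $i$ is not live. Levels never decrease, they are constant on each cluster, and

$$\lambda(i)\le\lambda(j),\qquad\text{for every arc }(i,j)\text{ with } i\notin S. \tag{5}$$

A node $e$ of a live cluster $C$ is an *exit* if it has an arc $(e,j)$ with $j\notin C$ and $\lambda(j)=\lambda(e)$. Every live cluster has an exit, namely the node at which a path attaining its level first leaves it.

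Each node also has a *position* $\mu(i)$. Positions are zero on $S$, positive and constant on each cluster, and different for different clusters. They decrease along every arc from one cluster to another.

The main difficulty is that a cluster may lose its exits one after another, and we cannot afford to reprice it each time. We therefore send each node to a *center* of its cluster, and from there toward all the exits at once. Every other node $i$ of the cluster has an outgoing arc $a(i)$ and an incoming arc $b(i)$, both within the cluster. There are numbers $\alpha(i)$ and $\beta(i)$ for all nodes of the cluster such that

$$\alpha\text{ decreases along every arc } a(i),\qquad \beta\text{ decreases along every arc } b(i). \tag{6}$$

Thus the arcs $a(i)$ form a tree directed toward the center. The arcs $b(i)$ form a tree directed away from it, which we call the *out-tree*. A node counts as one of its own descendants in this tree.

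To initialize, we set $S=\{N\}$ and perform Step 1 below. We then choose any positions, centers, trees, and numbers with the stated properties, and perform Step 4. After each deletion, we do the following.

**Algorithm A1. Deterministic Update.**

Step 1. Restore the Diameters. Suppose that, within some cluster $C$, the distance from $u$ to $v$ exceeds $2\rho$. The outgoing ball of radius $\rho$ around $u$ and the incoming ball of radius $\rho$ around $v$, both taken in $C$, are disjoint. Choose one with at most $|C|/2$ nodes, and let $B_0\subset\cdots\subset B_\rho$ be its concentric balls. Find $j<\rho$ with $|B_{j+1}|\le N^{1/\rho}|B_j|$, and add $B_{j+1}\setminus B_j$ to $S$. Repeat while such a cluster exists.

Step 2. Update the Positions. Order the new clusters within each old cluster topologically. Give them positions in a sufficiently small interval around the old position, with a largest one keeping that position.

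Step 3. Repair the Trees. Call an arc *lost* if it was within a cluster before the deletion, and is now absent or no longer within a cluster. Discard the lost tree arcs. An old center outside $S$ remains a center. A cluster without a center takes any of its nodes $c$ as center, and discards $a(c)$ and $b(c)$. Then, for each end node $i\notin S$ of a lost arc, perform both of the following operations within its cluster:

(i) Take a shortest path from $i$ to the center. Use its arcs as the $a$-arcs of the nodes they leave. Give its nodes new values of $\alpha$, decreasing along the path and below all values in use.

(ii) Take a shortest path from the center to $i$. Use its arcs as the $b$-arcs of the nodes they enter. Give its nodes new values of $\beta$, decreasing along the path and above all values in use.

Step 4. Place the Tokens. A live node $i\in S$ holds one token, with key $(\lambda(i),0,0,0)$. A live node $i\notin S$ holds an *upper* token with key $(\lambda(i),\mu(i),1,\alpha(i))$. If it has an exit among its out-tree descendants, it also holds a *lower* token with key $(\lambda(i),\mu(i),0,\beta(i))$.

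**Proposition 3.2.** Algorithm A1 yields a deterministic mechanism with cost $O(N\sqrt A\log N)$ on every deletion sequence.

**Proof.** We first bound $|S|$. The index $j$ in Step 1 exists because $|B_0|=1$ and $|B_\rho|\le N$. The added layer is nonempty, since $C$ is strongly connected. Since $2^x\le1+x$ on $[0,1]$, the layer has at most $|B_j|(\log_2N)/\rho$ nodes. Charge these equally to the nodes of $B_j$. Every new cluster that meets $B_j$ is contained in $B_j$, so the cluster of a charged node has at least halved. Each node is thus charged at most $\log_2N$ times, and

$$|S|\le 1+N(\log_2N)^2/\rho\le1+\sqrt A\log_2N. \tag{7}$$

We next check the trees. Operation (i) preserves Eq. (6): a retained $a$-arc starts off the path, so $\alpha$ is unchanged at its start and can only fall at its end. Similarly, under (ii), $\beta$ is unchanged at the end of a retained $b$-arc and can only rise at its start. A noncenter node that lacks a tree arc is an end of a lost arc, so it receives both arcs in Step 3.

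The tokens are valid, because a smaller token can be found in every case:

- For a live node of $S$ other than the sink, use an arc to a lower level.
- For the upper token of a noncenter node $i$, use $a(i)$.
- For the upper token of a center, use its own lower token, which exists because the cluster has an exit.
- For the lower token of a node that is not an exit, use a child that has an exit among its descendants.
- For the lower token of an exit, use its arc to a node of the same level and smaller position.

We now count the tokens created. In a given update, let $R$ be the set of nodes on the paths of Step 3. We claim that no token is created at a node $i\notin R$ whose level and position are unchanged. Since the keys of $i$ are unchanged, we need only show that, if $i$ now holds a lower token, it held one before.

Let $e$ be an exit that is now a descendant of $i$, and let $(e,j)$ be an arc that makes it an exit. A noncenter node on a path of type (ii) gets its parent from the last such path containing it. Hence all its ancestors lie on paths of type (ii). Since $i\notin R$, no node of the tree path from $i$ to $e$ lies on a path of type (ii). So this tree path belonged to the old out-tree, and $e$ is not an end of a lost arc. In particular, $j$ was outside the old cluster of $e$. Writing $\lambda'$ for the old levels and using Eq. (5), we have

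$$\lambda'(j)\le\lambda(j)=\lambda(i)=\lambda'(i)=\lambda'(e)\le\lambda'(j).$$

Thus $e$ was already an exit, which proves the claim.

A node changes level at most $|S|$ times. It changes position at most $1+\log_2N$ times, since each change puts it in $S$ or at least halves its cluster. Each arc is lost at most once, so the sets $R$ have total size at most $2A(4\rho+2)$. By Eq. (7), the number of tokens created is

$$O(N|S|+N\log N+A\rho)=O(N\sqrt A\log N).$$

The number removed exceeds the number created by at most $2N$. The result follows from Lemma 3.2. □

## 4. Randomized Two-Way Prices

We now give the nodes random ranks, and make each node responsible only for reaching some live node of smaller rank. A short path usually suffices, because long paths tend to contain nodes of small rank; compare the sampling argument of Ref. 12. It remains to maintain a path of given length with a number of changes nearly proportional to that length, however many arcs are deleted.

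We do this by choosing midpoints recursively. The choice is made by the shrinking dartboard rule of Geulen, Vöcking, and Winkler (Ref. 13). The idea of composing such rules, with a loss factor close to one at each depth, comes from metrical task systems (Ref. 14).

Suppose that there are at most $N$ *candidates*, each available during an initial interval of time. While available, candidate $a$ displays a string of $D$ nodes. Let $c_a(t)$ be the total number of changes in the entries of this string up to time $t$. For a parameter $q\ge1$, put

$$\eta=1/(qD),\qquad w_a(t)=e^{-\eta c_a(t)},\qquad Z(t)=\sum_a w_a(t),$$

where $w_a(t)$ is replaced by $0$ if $a$ is unavailable. The following rule runs as long as some candidate is available, and outputs the string of its current candidate.

**Algorithm A2. Selector.**

Step 1. Initial Choice. At time $0$, choose $a$ with probability $w_a(0)/Z(0)$.

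Step 2. Keep or Redraw. At time $t\ge1$, keep the current candidate $a$ with probability $w_a(t)/w_a(t-1)$. Otherwise, draw a candidate $a'$ with probability $w_{a'}(t)/Z(t)$.

**Lemma 4.1.** Suppose that the availability intervals are fixed, and that the strings are independent of the selector's random choices. If the expected total number of entry changes of each candidate is at most $q^2D\ln N$, then that of the output is at most $(q+1)^2D\ln N$.

**Proof.** Condition on all the strings. Suppose that $a$ is current at time $t-1$ with probability $w_a(t-1)/Z(t-1)$. Then it is current and kept with probability $w_a(t)/Z(t-1)$, and a redraw occurs with probability $1-Z(t)/Z(t-1)$. It follows that $a$ is current at time $t$ with probability $w_a(t)/Z(t)$. By induction, these formulas hold at all times.

A redraw changes at most $D$ entries. Keeping $a$ changes $c_a(t)-c_a(t-1)$ entries, and the inequality $x\le e^x-1$ gives

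$$\eta\,w_a(t)\,[c_a(t)-c_a(t-1)]\le w_a(t-1)-w_a(t).$$

So the expected number of changes at time $t$ is at most

$$(D+1/\eta)\,[1-Z(t)/Z(t-1)]\le(q+1)D\,\ln[Z(t-1)/Z(t)].$$

Fix a candidate that is available longest, and let $c^*$ be its final count. We have $Z(0)\le N$, and the last positive value of $Z$ is at least $e^{-\eta c^*}$. The sum over $t$ is therefore at most $(q+1)D(\ln N+\eta c^*)$. The fixed candidate does not depend on the strings, so the expectation of $\eta c^*$ is at most $q\ln N$. □

An *$r$-route* from $u$ to $v$ is a string $(x_0,\ldots,x_{2^r-1})$ with $x_0=u$ such that, setting $x_{2^r}=v$, each $x_j$ with $j<2^r$ equals $x_{j+1}$ or has an arc to it. Such a route exists if and only if the distance from $u$ to $v$ is at most $2^r$.

**Lemma 4.2.** There is a randomized online method that, for all $u,v$ and $0\le r\le\lceil\log_2N\rceil$, maintains an $r$-route from $u$ to $v$ as long as one exists. On every deletion sequence fixed in advance, the expected total number of entry changes in this route is at most

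$$(r+1)^2\,2^r\ln N. \tag{8}$$

**Proof.** For $r=0$, the route is $(u)$ and never changes. For $r\ge1$, use a selector with $D=2^r$, $q=r$, and its own independent random choices. Its candidates are the nodes $m$. Node $m$ is available while the distances from $u$ to $m$ and from $m$ to $v$ are at most $2^{r-1}$. This is an initial interval of time, determined by the sequence.

Candidate $m$ displays the maintained $(r-1)$-route from $u$ to $m$, followed by the one from $m$ to $v$. By induction, its expected number of changes is at most $2r^22^{r-1}\ln N=q^2D\ln N$. Lemma 4.1 gives the bound (8). That lemma does not require different candidates to be independent of one another. □

**Algorithm A3. Randomized Mechanism.** Give the sink rank $0$, and give the other nodes the ranks $1,\ldots,N-1$ in uniformly random order. Independently, maintain the routes of Lemma 4.2. At each time, do the following.

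Step 1. Select Targets. For every $u\ne N$ and $0\le r\le\lceil\log_2N\rceil$, advance a further independent selector, with $D=2^r$ and $q=r+1$. Its candidates are the nodes $v$ of smaller rank than $u$. Such a node is available while it is live and the distance from $u$ to $v$ is at most $2^r$. It displays the maintained $r$-route from $u$ to $v$.

Step 2. Place the Tokens. Each live node $u\ne N$ takes the smallest $r$ for which its selector has an available candidate. If the output is $(x_0,\ldots,x_{2^r-1})$, it places a token with key $(\operatorname{rank}(u),-j)$ at $x_j$, for each $j$. The sink holds a permanent token with key $(0,0)$.

**Proposition 4.1.** Algorithm A3 yields a mechanism with expected cost $O(N\log^4N)$ on every deletion sequence fixed in advance.

**Proof.** Step 2 is well defined, since the sink is available to every live node for $r=\lceil\log_2N\rceil$. Every live node $v$ holds the token with key $(\operatorname{rank}(v),0)$. Only live nodes hold tokens, because all targets are live. Along a route, each token is followed by a smaller one, and the last is followed by the target's own token, which has smaller rank. Thus the tokens are valid.

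Fix a node $u\ne N$ that is live in $G_0$. In the last graph in which it is live, fix a simple path $u=u_0,u_1,\ldots,u_s=N$, without reference to the ranks. Let $h$ be the first index for which $u_h$ has smaller rank than $u$. For $1\le j\le s$, we have $h\ge j$ exactly when $u$ has the smallest rank among $u_0,\ldots,u_{j-1}$. This has probability $1/j$, so

$$E[h]\le1+\ln N. \tag{9}$$

Now condition on the ranks. As long as $u$ is live, $u_h$ is available for $r=\lceil\log_2h\rceil$. So $u$ uses only values of $r$ with $2^r<2h$, and it uses them in increasing order.

Starting and ending the use of one value creates or removes at most $2\cdot2^r$ tokens. In between, each entry change removes one token and creates one. By Lemmas 4.1 and 4.2, the expected number of entry changes is at most $(r+2)^22^r\ln N$. Summing over $r$, we find that $u$ creates or removes $O(h\log^3N)$ tokens in expectation. The result follows from Eq. (9) and Lemma 3.2. □

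At least one logarithmic factor is needed for dense graphs.

**Proposition 4.2.** For $A=N^2$, every randomized mechanism has expected cost $\Omega(N\log N)$ on some deletion sequence.

**Proof.** Let $m=\lfloor\log_2(N-1)\rfloor$, and take the complete directed graph on the sink and $2^m$ other nodes. At the start of round $j=0,\ldots,m-1$, these nodes form chains of $2^j$ nodes, whose bottoms still have all their outgoing arcs.

Pair the chains. For each pair in turn, choose one member by a fair coin, and delete all arcs leaving its bottom except the arc to the top of the other member. This merges the two chains. With probability at least $1/2$, Lemma 3.1 applies and the merger costs at least $2^{j-1}$. There are $2^{m-j-1}$ pairs, so each of the $m$ rounds has expected cost at least $2^{m-3}$. □

## 5. Prices under Augmentations

In a max-flow algorithm, an augmentation also adds reverse arcs to the reduced graph. We model this by the following *augmentation game*, which continues while there is a path from node $1$ to node $N$:

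(a) The mechanism changes any prices it wishes, and presents a path from $1$ to $N$ along which the prices strictly decrease.

(b) The reverse of every arc of the path is added, if absent. An adversary then deletes one arc of the path.

The cost is the number of price changes after the first path. Nothing is required of the prices of nodes off the path.

Distances to the sink, used with shortest paths, never decrease in this game (Ref. 15), so they cost at most $N^2$. The prices of Ref. 1 obey the same bound. Neither bound depends on which arc of the path is saturated. We show that no guarantee of this kind can be much better.

**Proposition 5.1.** There is a graph, having at most $A$ arcs throughout the game, on which the adversary can force every mechanism, including a randomized two-way one, to make $\Omega(N^2/L)$ price changes.

**Proof.** We use $\Gamma$ with two disjoint trunks: a path $P$ from node $1$ to a node $y$, and a path $Q$ from a node $z$ to node $N$. Let $U_b$ be the set of indices of the trunk nodes in bank $b$, other than $y$ and $z$. At the start of each round, the following hold for some $b$:

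(i) Node $y$ is in bank $b$, with index in $W(U_b)$. Node $z$ is in bank $1-b$, with index in $W(U_{1-b})$.

(ii) All trunk arcs are present. In each bank $b'$, all arcs of $\Gamma$ between nodes with indices outside $U_{b'}$ are present.

Initially, $y$ and $z$ are in different banks and have indices in $W(\emptyset)$. The trunks are two added arcs $(1,y)$ and $(z,N)$.

Let $\Sigma$ consist of the nodes of $P$ and the nodes of bank $b$ that are not on $Q$. During the round, the adversary always deletes an arc that leaves $\Sigma$. Every presented path has such an arc, and none of the arcs in (ii) leaves $\Sigma$.

Call index $i$ *open* if the arc from $(i,b)$ to $(i,1-b)$ is present. The round ends when exactly $m=\lfloor n/4\rfloor$ indices are open. Every rung always has at least one of its arcs, and the banks will exchange roles after each round. So every round starts with at least $n-m$ open indices, and their number falls by at most one per step.

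While at least $m$ indices are open, one of them lies in $W(U_0)\cap W(U_1)$. Then (i) and (ii) provide a path from $1$ to $N$, and the game continues. We may assume that each round ends. Indeed, at fixed prices each step reduces the number of downhill arcs, so an endless round has infinite cost.

At the end of the round, let $I$ be the set of open indices in $W(U_0)\cap W(U_1)$. Then $|I|\ge m-0.04n\ge0.2n$. For each $i\in I$, fix a path of Lemma 2.1 from $y$ to $(i,b)$, and let $U_b(i)$ be $U_b$ together with the indices of this path. For each $j\in I$, define $U_{1-b}(j)$ in the same way, using a path from $(j,1-b)$ to $z$.

If $i$ and $j$ are drawn independently and uniformly from $I$, each of the conditions

$$j\in W(U_b(i)),\qquad i\in W(U_{1-b}(j))$$

fails with probability at most $0.1$. Hence some pair satisfies both. Extend $P$ along its path to $(i,b)$, and then to the new node $y=(i,1-b)$. Extend $Q$ backward along its path to $(j,1-b)$, and then to the new node $z=(j,b)$. The trunks remain disjoint, and (i) and (ii) hold with the banks exchanged. Each of $U_0$ and $U_1$ gains at most $\ell$ indices, so we can play $\lfloor n/(100\ell)\rfloor$ rounds.

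For any three consecutive rounds, at least $n-3m\ge n/4$ indices are open at the end of none of them. For such an index, the only rung arc left after the first round is deleted in the second, and the opposite arc is deleted in the third. Each arc was downhill when deleted, so one end of the rung changed price during these two rounds. The rungs are disjoint, so the total cost is $\Omega(n^2/\ell)=\Omega(N^2/L)$. □

The adversary's choices need not be consistent with any fixed vector of arc capacities. Proposition 5.1 therefore does not exclude a better bound for a max-flow method whose analysis uses the amounts of flow sent.

## 6. Conclusions

Our results bear on the reuse of prices in two ways:

(i) As long as prices only rise, giving up shortest paths saves at most a logarithmic factor in the worst-case number of price changes. The saving is at most a constant factor when $A\ge N^{1+\epsilon}$ for a fixed $\epsilon>0$.

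(ii) Under deletions fixed in advance, guiding prices can be made very stable, with a polylogarithmic expected number of changes per node on average. Both price decreases and randomization are necessary for this.

Logarithmic gaps remain in the table of Section 1. Algorithms A1 and A3 use polynomially many arithmetic operations per deletion, but they are neither local nor designed for speed, and they do not give a faster max-flow algorithm. It is open whether the bound of Proposition 4.1 can be attained in near-linear total time.

## 7. Appendix: The Auction Path Construction as an Ascending Mechanism

The paths of Ref. 1 may contain arcs whose ends have equal prices, whereas Eq. (1) asks for strict descent. We remove this difference by breaking ties according to the time of the last increase, a quantity also used in the proof of Proposition 3.1 of Ref. 1.

The second path construction algorithm of Ref. 1 keeps nondecreasing integer prices, which we denote by $\pi$. They satisfy $\pi(N)=0$ and $\pi(i)\le\pi(j)+1$ for every arc $(i,j)$, so live nodes have $\pi(i)<N$. Each node stores some of its outgoing arcs. A stored arc $(i,j)$ is *admissible* if it is present and $\pi(j)\le\pi(i)$. We use three properties from Section 2 of Ref. 1:

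(a) A node revises its price and stored arcs only when it has no admissible arc.

(b) Immediately after such a revision, $\pi(i)=\pi(j)+1$ for each stored arc $(i,j)$.

(c) A run started at a node $i$ with $\pi(i)<N$ ends with an admissible path to the sink if $i$ is live, and with $\pi(i)\ge N$ otherwise.

Start with zero prices and no stored arcs. Number the steps of all runs consecutively, and let $\theta(i)$ be the step at which $\pi(i)$ last rose, or $0$ if it never has. Define

$$p(i)=\begin{cases}\pi(i)+1/(2+\theta(i)),&\text{if }\pi(i)<N,\\ \infty,&\text{otherwise.}\end{cases}$$

If an admissible arc $(i,j)$ has $\pi(i)=\pi(j)$, then by (b) the price of $j$ rose after the last revision at $i$. Hence $\theta(j)>\theta(i)$. It follows that $p$ strictly decreases along every admissible arc leaving a live node.

For each graph $G_t$, run the algorithm in turn from every node $i\ne N$ with $\pi(i)<N$. A path found in one run stays admissible during the later runs, since otherwise the first of its nodes to be revised would violate (a). By (c), the resulting vector $p$ is guiding. Finally, $p(i)$ changes only when $\pi(i)$ rises from a value below $N$, and it then rises too. We thus have an ascending mechanism with at most $N$ changes per node.
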